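\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lu}{\underline{u}}
\newcommand{\lv}{\underline{v}}
\newcommand{\ls}{\underline{\sigma}}

\begin{document}

\title{The static game of robust utility maximization:\\ a critical penalty and a collapse to constant proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Langren\'e, Loeper and Ning formulate robust utility maximization with a covariance penalty as a static game, in which both players choose processes adapted to the driving Brownian motion. They state that its lower value equals its upper value and the two values of the associated differential game. We show that this is false in general, and we find sharp limits on its validity. Among concave nondecreasing utilities whose derivative grows at most polynomially at zero, the statement holds in every model only for the logarithmic and affine ones. With one risky asset, leverage at most $R$ and penalty $\lambda_0(\sigma-\sigma_0)^2$, we identify the critical weight $\lambda_0$ for it to hold on short horizons, uniformly in the initial wealth and in $\sigma_0$. For a smooth, strictly concave, non-logarithmic utility $U$ with $U'(\infty)=0$, this weight is $\frac12R^2\sup_{x>0}x^2|U''(x)|$. With $d$ assets of unit volatility, one of which carries a risk premium, and unpenalized correlations in $[-\varepsilon,\varepsilon]$, there is a phase transition. The lower static value tends to Merton's value as $\varepsilon\sqrt d\to0$, and to the value of the best constant proportion as $\varepsilon\sqrt d\to\infty$. In this model the other three values always equal Merton's value.
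\end{abstract}

\noindent AMS subject classifications: 49K35, 49N70, 91A15, 91G10, 93E20

\section{Introduction}

This paper studies the minimax identity for continuous-time utility maximization with an uncertain covariance matrix. When the coefficients are known, as in \citet{merton}, the optimal allocation can be written either as a function of wealth or as a functional of the driving Brownian motion. When an adversary controls the covariance, these two descriptions are no longer interchangeable. Our aim is to measure the difference between them.

Much of the literature on robust investment lets the adversary choose the law of the prices, and lets the investor react to the prices. Duality and minimax theorems in that setting were proved by \citet{dk} and \citet{bkn}, and uncertain correlations were studied by \citet{fpw} and \citet{pwz}. One can instead fix the Brownian motion and let the adversary choose the coefficients. In this strong formulation, \citet{sirbu} showed that a controller who uses feedback on the state obtains the solution of the lower Isaacs equation. \citet{bnp} let the investor choose a fixed adapted process, and computed the first-order sensitivity of her value to the uncertainty.

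When both players choose fixed adapted processes, the game is called \emph{static}, or open-loop. It differs from the stochastic differential game (SDG) of \citet{fs}, where one player responds to the control of the other. An example of Buckdahn shows that a static game may have no value even under the Isaacs condition; see \citet{pz} and \citet[Example 2.1]{ptz}. The payoff in that example is convex in the control of the maximizer. For linear-quadratic games, \citet{sy} and \citet{sun} related open-loop saddle points to convexity and concavity of the payoff. Beyond the linear-quadratic case, \citet{lzz} describe the theory of open-loop values for diffusions as open, and propose a heuristic infinite-dimensional characterization.

\citet{glln} define the value of robust investment as the lower value $\lu$ of a static game, in which a convex penalty discourages unrealistic covariances. Their Hamiltonian, evaluated at a concave function, is concave in the allocation and convex in the covariance. Their Proposition 2 states that
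\begin{equation}\label{eq:V}
\lu=\lv=\bar v=\bar u,
\end{equation}
where $\bar u$ is the upper static value and $\lv,\bar v$ are the values of the SDG. This identity connects $\lu$ to their Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation. Its proof takes a saddle point of the Hamiltonian, which depends on current wealth, and then uses it as a pair of fixed processes. But a deviation by the market changes the wealth, and a fixed process does not follow that change.

We show that \eqref{eq:V} is false in general, and we obtain three kinds of sharp limits on it. Firstly, a condition on the penalty alone cannot repair it. Take any one-asset model with a positive risk premium, allocations in $[-R,R]$ and a nontrivial volatility interval. Then there is a Lipschitz utility for which the static investor gains almost nothing over cash, while feedback achieves almost the largest conceivable gain (Theorem \ref{thm:total}). A condition on the utility alone repairs \eqref{eq:V} only if, within our growth class, it leaves nothing but logarithmic and affine utilities (Corollary \ref{cor:log}).

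Secondly, we find a joint condition with an optimal constant. Consider the penalty $\lambda_0(\sigma-\sigma_0)^2$ of \citet[Section 7.1]{glln}, and a $C^3$, strictly concave, non-logarithmic utility with $U'(\infty)=0$. The critical weight for \eqref{eq:V} to hold on short horizons, uniformly in the initial wealth and in $\sigma_0$, is
\[
\lambda^*=\tfrac12R^2\sup_{x>0}x^2|U''(x)|
\]
(Theorem \ref{thm:threshold}). Below this weight, for a suitable initial wealth and small $\sigma_0$, two explicit volatility scenarios force a loss of order $T^{3/2}$ on every static allocation. For $C^3$ utilities no larger order is possible.

Thirdly, we compute the static value asymptotically in a model where it stays away from the value of the SDG. There are $d$ assets of unit volatility, only the first has a risk premium, and the correlations move freely in $[-\varepsilon,\varepsilon]$. Then $\lv,\bar v,\bar u$ equal Merton's value. The value $\lu$ passes from Merton's value to that of the best \emph{constant} proportion as $\varepsilon$ crosses the scale $d^{-1/2}$ (Theorem \ref{thm:corr}). Thus, for every utility in our class, the trivial lower bound given by constant allocations cannot be improved in general, even when the uncertainty in each correlation tends to zero.

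These results do not contradict the dynamic programming and viscosity theorems of \citet{glln}, which concern $\bar v$. They show that those theorems need not describe $\lu$.

Sections \ref{sec:form} and \ref{sec:sdg} define the four values. Section \ref{sec:tools} gives two properties of the static game. Section \ref{sec:one} treats one risky asset, and Section \ref{sec:corr} treats uncertain correlations. Section \ref{sec:ex} applies the results to standard utilities. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}

We use the model of \citet{glln}, started at time $0$ from wealth $x>0$. We set the interest rate $r$ to zero. The general case follows on replacing $x$ by $xe^{rT}$ and $\mu$ by $\mu-r\mathbf 1$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $\mu\in\R^d$. Let $A\subset\R^d$ be compact and convex, and let $B$ be a compact convex set of positive semi-definite $d\times d$ matrices.

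\begin{defn}
The sets $\cA$ and $\cB$ of admissible controls consist of the progressively measurable processes on $[0,T]$ with values in $A$ and $B$, respectively. Processes that agree $dt\otimes d\PP$-a.e.\ are identified.
\end{defn}

For $\Sigma\in\cB$, let $\sigma_t=\Sigma_t^{1/2}$ be the positive semi-definite square root. The prices follow $dS^i_t=S^i_t(\mu^i\,dt+(\sigma_t\,dW_t)^i)$. If $\alpha\in\cA$ gives the proportions of wealth held in the risky assets, then the wealth $X$ and its logarithm $Y$ satisfy
\begin{equation}\label{eq:wealth}
dX_t=X_t\alpha_t^\top(\mu\,dt+\sigma_t\,dW_t),\qquad
dY_t=\bigl(\alpha_t^\top\mu-\tfrac12\alpha_t^\top\Sigma_t\alpha_t\bigr)dt+\alpha_t^\top\sigma_t\,dW_t .
\end{equation}
Given a utility $U$, a penalty $F$ and a weight $\lambda_0>0$, the payoff is
\[
J(\alpha,\Sigma)=\E\Bigl[U(X_T)+\lambda_0\int_0^TF(\Sigma_t)\,dt\Bigr].
\]
A \emph{model} is a choice of $(d,\mu,A,B,F,\lambda_0,T,x)$.

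\subsection{Robust value functions}

The lower and upper values of the static game are
\[
\lu=\sup_{\alpha\in\cA}\inf_{\Sigma\in\cB}J(\alpha,\Sigma),\qquad
\bar u=\inf_{\Sigma\in\cB}\sup_{\alpha\in\cA}J(\alpha,\Sigma).
\]

\subsection{Assumptions}

The next two assumptions are in force everywhere.

\begin{assumption}\label{ass:U}
The function $U:(0,\infty)\to\R$ is concave and nondecreasing, and its right derivative satisfies $U'(z)\le C(1+z^{-\nu})$ for some $C,\nu\ge1$.
\end{assumption}

\begin{assumption}\label{ass:F}
The function $F:B\to\R$ is continuous and convex.
\end{assumption}

Wealth stays positive, so only the restriction of $U$ to $(0,\infty)$ matters. Assumption \ref{ass:U} covers all utilities allowed by \citet{glln}, as well as logarithmic and power utilities. Those authors also ask that $F$ be minimal at an interior point of $B$. We do not need this, and our counterexamples can be chosen to satisfy it.

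Write $g(y)=U(e^y)$, $\|\xi\|_2=(\E\xi^2)^{1/2}$ and $\|\alpha\|^2=\E\int_0^T|\alpha_t|^2dt$. Assumption \ref{ass:U} gives $|g(y)-g(y')|\le C(e^{\nu|y|}+e^{\nu|y'|})|y-y'|$. Hence, for It\^o processes $Y,Y'$ started at $\log x$ with bounded drift and variance rates,
\begin{equation}\label{eq:lip}
|\E g(Y_T)-\E g(Y'_T)|\le C\,\|Y_T-Y'_T\|_2 .
\end{equation}
Here $C$ depends only on $U$, $x$, $T$ and the bounds on the rates. In particular, $J(\cdot,\Sigma)$ is Lipschitz for $\|\cdot\|$, uniformly in $\Sigma$.

We call $\alpha\in\cA$ \emph{simple} if $\alpha_t=\phi_k(W_{t_0},\dots,W_{t_k})$ on $(t_k,t_{k+1}]$, for a partition $0=t_0<\dots<t_n=T$ and continuous $A$-valued functions $\phi_k$. Simple controls are dense in $\cA$, by the usual approximation of integrands followed by projection onto $A$.

\section{Value functions of the stochastic differential game}\label{sec:sdg}

\begin{defn}
A map between sets of controls is nonanticipative if, for every $s$, controls that agree on $[0,s]$ have images that agree on $[0,s]$. We denote by $\mathcal N$ the set of nonanticipative maps $\Gamma:\cB\to\cA$, and by $\mathcal M$ the set of nonanticipative maps $\Delta:\cA\to\cB$.
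\end{defn}

The values of the SDG are
\[
\bar v=\sup_{\Gamma\in\mathcal N}\inf_{\Sigma\in\cB}J(\Gamma(\Sigma),\Sigma),\qquad
\lv=\inf_{\Delta\in\mathcal M}\sup_{\alpha\in\cA}J(\alpha,\Delta(\alpha)).
\]
Put $v_*=\min(\lv,\bar v)$. As observed in \citet[Proposition 1]{glln}, the definitions give
\begin{equation}\label{eq:order}
\lu\le v_*\le\max(\lv,\bar v)\le\bar u .
\end{equation}
So \eqref{eq:V} is equivalent to $\lu=\bar u$, and a lower bound on $v_*-\lu$ separates $\lu$ from all three other values.

A \emph{sampled rule} $\phi$ consists of a partition and Borel $A$-valued functions $\phi_k$. It prescribes the allocation $\phi_k((X_{t_j},S_{t_j})_{j\le k})$ on $(t_k,t_{k+1}]$. Played against $\Sigma$, it generates a control $\phi[\Sigma]\in\cA$. The next proof uses the familiar fixed-point argument for strategies with delay \citep{cr}.

\begin{prop}\label{prop:feedback}
\textup{(i)} For every sampled rule, $v_*\ge\inf_\Sigma J(\phi[\Sigma],\Sigma)$.

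\textup{(ii)} For every Lipschitz function $\hat a:\R\to A$, we have $v_*\ge\inf_\Sigma J(\hat a(Y),\Sigma)$, where $Y$ solves \eqref{eq:wealth} with $\alpha_t=\hat a(Y_t)$.
\end{prop}

\begin{proof}
(i) The map $\phi[\cdot]$ belongs to $\mathcal N$, which gives the bound for $\bar v$. Given $\Delta\in\mathcal M$, take any $\alpha^0$ and set $\alpha^{k+1}=\phi[\Delta(\alpha^k)]$. If $\alpha^k$ and $\alpha^{k+1}$ agree on $[0,t_k]$, then $\alpha^{k+1}$ and $\alpha^{k+2}$ agree on $[0,t_{k+1}]$. After finitely many steps we reach a control with $\alpha=\phi[\Delta(\alpha)]$. This gives the bound for $\lv$.

(ii) The log-wealth generated by the rule $\hat a(Y_{t_k})$ with mesh $h$ is the Euler scheme for the closed-loop equation. The coefficients of that equation are bounded and Lipschitz in $y$, uniformly in $\Sigma$. By Gronwall's lemma the terminal error in $L^2$ is $O(\sqrt h)$, uniformly in $\Sigma$. Now use (i) and \eqref{eq:lip}.
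\end{proof}

\section{Two properties of the static game}\label{sec:tools}

By switching rapidly between covariance matrices, the market can introduce a noise that a fixed allocation does not see. This is a version of the chattering principle for relaxed controls \citep{enj}.

\begin{prop}\label{prop:hidden}
Let $\Sigma_1,\dots,\Sigma_m\in B$, and put $\hat\Sigma=\frac1m\sum_j\Sigma_j$ and $\hat\sigma=\frac1m\sum_j\Sigma_j^{1/2}$. Let $W'$ be a $d$-dimensional Brownian motion independent of $W$, on an extension of the probability space. For $\alpha\in\cA$, define
\[
\tilde Y_T=\log x+\int_0^T\bigl(\alpha_t^\top\mu-\tfrac12\alpha_t^\top\hat\Sigma\alpha_t\bigr)dt+\int_0^T\alpha_t^\top\hat\sigma\,dW_t+\int_0^T\alpha_t^\top(\hat\Sigma-\hat\sigma^2)^{1/2}dW'_t .
\]
Then
\[
\inf_{\Sigma\in\cB}J(\alpha,\Sigma)\le\E g(\tilde Y_T)+\frac{\lambda_0T}{m}\sum_{j=1}^mF(\Sigma_j).
\]
\end{prop}

\begin{proof}
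See Appendix \ref{app:hidden}.
\end{proof}

We also need the stability of the investor's best response, a standard consequence of strict concavity.

\begin{prop}\label{prop:best}
Let $U$ be strictly concave, and let $\Sigma\in\cB$ satisfy $\Sigma_t\succeq cI$ for some $c>0$. Then $J(\cdot,\Sigma)$ has a unique maximizer in $\cA$, and every maximizing sequence converges to it for $\|\cdot\|$.
\end{prop}

\begin{proof}
See Appendix \ref{app:best}.
\end{proof}

\section{Existence of a value with one risky asset}\label{sec:one}

In this section $d=1$, $A=[-R,R]$ with $R>0$, and $B=[\ls^2,\bar\sigma^2]$ with $0\le\ls<\bar\sigma$.

\subsection{The largest possible gap}

Suppose that $\mu>0$ and that $U$ is differentiable at $x$. Set
\[
u_0=U(x)+\lambda_0T\min_BF,\qquad G=xU'(x)\bigl(e^{R\mu T}-1\bigr).
\]
Holding cash guarantees $u_0$. If the market plays a minimizer of $F$, then concavity and $\E X_T\le xe^{R\mu T}$ bound the payoff by $u_0+G$. So all four values lie in $[u_0,u_0+G]$. Both ends of this interval can be approached at the same time.

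\begin{thm}\label{thm:total}
Fix any model of this section with $\mu>0$, and let $\varepsilon\in(0,1)$. There is a strictly increasing, concave, Lipschitz function $U:\R\to\R$, differentiable at $x$, such that
\[
\lu\le u_0+\varepsilon G\qquad\text{and}\qquad v_*\ge u_0+(1-\varepsilon)G .
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:total}.
\end{proof}

If $\varepsilon<1/2$ and $F$ has an interior minimum, this example meets every assumption of \citet[Proposition 2]{glln} and violates its conclusion.

\subsection{Short horizons}

Where $U$ is twice differentiable, we write $w(z)=-z^2U''(z)$.

\begin{prop}\label{prop:short}
Suppose that $U$ is $C^3$ near $x$.

\textup{(i)} There is a constant $C$, independent of $T$, such that $\bar u-\lu\le CT^{3/2}$ for $T\le1$.

\textup{(ii)} Suppose also that $\mu>0$, $w(x)>2\lambda_0/R^2$ and $w'(x)\ne0$. Put
\[
a_*=\sqrt{\frac{2\lambda_0}{w(x)}},\qquad\Sigma_*=\frac{\mu xU'(x)}{a_*w(x)},\qquad B_*=\bigl[\tfrac12\Sigma_*,\tfrac32\Sigma_*\bigr].
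\]
There are $c_0,T_0>0$, depending only on $U,x,\mu,R,\lambda_0,\bar\sigma$, with the following property. If $B_*\subset B$, $F(\Sigma)\ge\Sigma+b$ on $B$ and $F(\Sigma)\le\Sigma+b'$ on $B_*$, for constants $b,b'$, then
\[
v_*-\lu\ge c_0T^{3/2}-\lambda_0(b'-b)T\qquad\text{for }T\le T_0 .
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:short}.
\end{proof}

For example, in the setting of (ii), let $F(\Sigma)=|\Sigma-\sigma_0^2|$ with $\ls^2<\sigma_0^2\le\Sigma_*/2$. We can then take $b=b'=-\sigma_0^2$. With all other data fixed, the gap has exact order $T^{3/2}$ as $T\to0$.

\subsection{The critical penalty}

We now take
\begin{equation}\label{eq:pen}
F(\sigma^2)=(\sigma-\sigma_0)^2,\qquad0<\ls<\sigma_0<\bar\sigma .
\end{equation}
For $U\in C^2$, define
\[
K=\sup_{z>0}w(z)\in[0,\infty],\qquad\lambda^*=\tfrac12R^2K,\qquad
\rho=R\bar\sigma\sqrt T+\bigl(R|\mu|+\tfrac12R^2\bar\sigma^2\bigr)T .
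\]

\begin{thm}[Critical penalty]\label{thm:threshold}
Let $F$ be given by \eqref{eq:pen}.

\textup{(i)} Suppose that $U$ is $C^2$ and strictly concave, with $U'(\infty)=0$. If $\lambda_0\ge\lambda^*(1+4\rho)^2$, then the static game has a saddle point and \eqref{eq:V} holds, for every $x$, $\ls$ and $\sigma_0$.

\textup{(ii)} Suppose that $U$ is $C^3$, that $w$ is not constant, and that $\lambda_0<\lambda^*$. Then there is an initial wealth $x$ with the following property. For every $\mu>0$ and every sufficiently large $\bar\sigma$, there are $c,T_0>0$ such that
\[
v_*-\lu\ge cT^{3/2}\qquad\text{whenever }T\le T_0\text{ and }0<\ls<\sigma_0\le c\sqrt T .
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:threshold}.
\end{proof}

Say that \eqref{eq:V} holds \emph{uniformly on short horizons} if, for each $\mu$ and $\bar\sigma$, there is $T_0>0$ such that it holds for all $T\le T_0$ and all $x,\ls,\sigma_0$. When $U'(\infty)=0$, the function $w$ is constant only for $U(z)=K\log z+\text{const}$. Also $\rho\to0$ as $T\to0$. So, for a $C^3$, strictly concave, non-logarithmic utility with $U'(\infty)=0$, this property holds when $\lambda_0>\lambda^*$ and fails when $\lambda_0<\lambda^*$. The uniformity in $\sigma_0$ is part of the statement: we do not claim that $\lambda^*$ is critical for a fixed $\sigma_0$.

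\section{Existence of a value under uncertain correlations}\label{sec:corr}

Let $d\ge2$, $\varepsilon\in(0,1]$ and $\theta,R>0$, and let $e_1$ be the first coordinate vector. We consider the model
\begin{equation}\label{eq:corr}
\mu=\theta e_1,\qquad F=0,\qquad
B=\bigl\{\Sigma\succeq0:\ \Sigma_{ii}=1,\ |\Sigma_{ij}|\le\varepsilon\text{ for }i\ne j\bigr\}.
\end{equation}
The set $A$ is any compact convex set with $[-R,R]e_1\subset A\subset\{a:|a|\le R\}$, where $|\cdot|$ is the Euclidean norm. An example is the leverage constraint $\sum_i|a^i|\le R$.

Two one-asset benchmarks describe this model. They are Merton's value and the value of the best constant proportion:
\begin{align*}
M&=\sup_\beta\E\,g\Bigl(\log x+\int_0^T\bigl(\theta\beta_t-\tfrac12\beta_t^2\bigr)dt+\int_0^T\beta_t\,dW^1_t\Bigr),\\
M_c&=\max_{0\le a\le R}\E\,g\Bigl(\log x+\bigl(\theta a-\tfrac12a^2\bigr)T+aW^1_T\Bigr).
\end{align*}
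Here $\beta$ ranges over the $[-R,R]$-valued processes that are progressively measurable for the filtration of $W^1$. Neither benchmark depends on $d$ or $\varepsilon$.

\begin{thm}[Phase transition]\label{thm:corr}
In the model \eqref{eq:corr} the following statements hold.

\textup{(i)} $\lv=\bar v=\bar u=M$.

\textup{(ii)} There is a constant $C$, depending only on $U,x,\theta,R,T$, such that
\[
\max\bigl\{M_c,\ M-C\varepsilon\sqrt d\bigr\}\le\lu\le M_c+C\Bigl(\frac1{\varepsilon\sqrt d}+\frac1{d^{1/4}}\Bigr).
\]
In particular, $\lu\to M$ as $\varepsilon\sqrt d\to0$, and $\lu\to M_c$ as $\varepsilon\sqrt d\to\infty$.

\textup{(iii)} If $U$ is strictly concave, then for every $d\ge2$ and $\varepsilon\in(0,1]$, the identity \eqref{eq:V} holds if and only if $M_c=M$.
\end{thm}

\begin{proof}
See Appendix \ref{app:corr}.
\end{proof}

The law of the first asset is the same under every $\Sigma\in\cB$. The loss arises because the symmetric square root in \eqref{eq:wealth} lets the market change how that asset depends on $W$. When $\varepsilon\sqrt d$ is large, $B$ contains matrices of rank much smaller than $d$. Switching among them hides almost all of the traded noise from a fixed allocation.

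The set $B$ in \eqref{eq:corr} has empty interior, but this is inessential. Replace it by the positive semi-definite matrices within distance $\delta$ of it, and keep $F=0$. Projection onto $B$, uniform continuity of the square root and \eqref{eq:lip} show that $\lu$ and $\bar u$ change by $o(1)$ as $\delta\to0$.

It is classical that constant proportions are tied to constant relative risk aversion. We need the following version, which assumes no smoothness.

\begin{prop}\label{prop:crra}
Suppose that $M_c=M$ and that the maximum defining $M_c$ is attained at some $a\in(0,R)$. Then $U'(z)=Cz^{-\theta/a}$ on $(0,\infty)$, for a constant $C\ge0$.
\end{prop}

\begin{proof}
Let $Y$ be the log-wealth of the constant control $a$. Since $Y_T$ has a density, $g$ is almost surely differentiable at $Y_T$. In the filtration of $W^1$, let $P$ be the martingale with $P_T=g'(Y_T)$, and write $dP_t=\xi_t\,dW^1_t$. For a bounded progressively measurable $k$, the control $a+sk$ is admissible when $|s|$ is small. Differentiating at $s=0$ by dominated convergence gives
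\[
0=\E\Bigl[P_T\int_0^Tk_t\bigl(dW^1_t+(\theta-a)\,dt\bigr)\Bigr]=\E\int_0^Tk_t\bigl(\xi_t+(\theta-a)P_t\bigr)dt .
\]
Hence $\xi=(a-\theta)P$, and $P_T$ is a constant multiple of $e^{(a-\theta)W^1_T}$. Thus $g'(y)=Ce^{(1-\theta/a)y}$ for almost every $y\in\R$. The claim follows because $g$ is locally Lipschitz.
\end{proof}

\section{Results for standard utility functions}\label{sec:ex}

\subsection{Exponential and power utility functions}

For $U(z)=1-e^{-z}$ we have $w(z)=z^2e^{-z}$, so $\lambda^*=2R^2/e^2$. For $U(z)=\log(1+z)$ we have $w(z)=z^2/(1+z)^2$, so $\lambda^*=R^2/2$. \citet{glln} regard $R$ as arbitrarily large, and then every fixed weight is below these thresholds.

For $U(z)=z^\gamma/\gamma$ with $\gamma<1$ and $\gamma\ne0$, we have $w(z)=(1-\gamma)z^\gamma$ and $\lambda^*=\infty$. Theorem \ref{thm:threshold}(ii) therefore applies for every $\lambda_0$ and $R$.

\subsection{Logarithmic utility function}

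The analytical solution in \citet[Section 7.1]{glln} uses logarithmic utility. Apart from the affine ones, this is the only utility for which \eqref{eq:V} needs no condition on the model.

\begin{cor}\label{cor:log}
Let $U$ satisfy Assumption \ref{ass:U}. Then \eqref{eq:V} holds in every model if and only if, on $(0,\infty)$, either $U(z)=c_1\log z+c_2$ or $U(z)=c_1z+c_2$, with $c_1\ge0$.
\end{cor}

\begin{proof}
In the logarithmic case $J=U(x)+\E\int_0^T\ell(\alpha_t,\Sigma_t)\,dt$, where
\[
\ell(a,\Sigma)=c_1\bigl(a^\top\mu-\tfrac12a^\top\Sigma a\bigr)+\lambda_0F(\Sigma).
\]
This continuous concave-convex function has a saddle point on $A\times B$. The corresponding constant controls form a saddle point of $J$. In the affine case, a maximizer of $a^\top\mu$ and a minimizer of $F$ form a saddle point.

Conversely, suppose that \eqref{eq:V} always holds and that $U$ is not affine. Theorem \ref{thm:corr} with $\varepsilon=1$ and $d\to\infty$ gives $M_c=M$ for all $x,\theta,R,T$. Take $R=T=1$, and choose $x$ at which $U$ is differentiable with $U'(x)>0$. Let $\psi_\theta(a)$ be the function maximized in the definition of $M_c$.

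A nondegenerate lognormal variable has full support in $(0,\infty)$. Hence Jensen's inequality is strict, and $\psi_0(1)<U(x)$. For small $\theta>0$ we thus have $\psi_\theta(1)<U(x)=\psi_\theta(0)$, while $\psi_\theta'(0)=\theta xU'(x)>0$. So the maximum is attained in $(0,1)$. Proposition \ref{prop:crra} gives $U'(z)=Cz^{-k}$ with $C,k>0$. If $k\ne1$, then $w$ is unbounded, and Theorem \ref{thm:threshold}(ii) yields a model in which \eqref{eq:V} fails. Therefore $k=1$.
\end{proof}

\section{Conclusion}

Concavity of the utility and convexity of the penalty do not give the static investment game a value. For smooth utilities with $U'(\infty)=0$ and the quadratic volatility penalty, we found the weight that restores a value uniformly on short horizons. In the correlation model \eqref{eq:corr}, we found the scale of uncertainty beyond which static allocations do asymptotically no better than constant ones. Outside the cases where \eqref{eq:V} has been verified, a policy computed from the HJBI equation should be implemented as feedback on wealth or prices.

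We have not determined the critical weight on long horizons, or the limit of $\lu$ when $\varepsilon\sqrt d$ tends to a positive constant. Nor have we examined whether $\bar u=\bar v$ in every model.

\appendix
\section{Appendices}

\subsection{Proof of Proposition \ref{prop:hidden}}\label{app:hidden}

\begin{proof}
The matrix $\hat\Sigma-\hat\sigma^2=\frac1m\sum_j(\Sigma_j^{1/2}-\hat\sigma)^2$ is positive semi-definite, so $\tilde Y_T$ is well defined. By \eqref{eq:lip}, both sides of the claimed inequality are continuous in $\alpha$. We may therefore assume that $\alpha$ is simple, with partition $(t_k)$. Write $\Delta_k$ for an increment over $(t_k,t_{k+1}]$.

Let $\Sigma^n$ be the deterministic control that runs periodically through $\Sigma_1,\dots,\Sigma_m$, spending time $1/n$ at each. Let $\sigma^n$ be its square root. On each interval of the partition, the averages of $\Sigma^n$, $\sigma^n$ and $F(\Sigma^n)$ converge to $\hat\Sigma$, $\hat\sigma$ and $\frac1m\sum_jF(\Sigma_j)$. Convergence of the covariances gives the following convergence in law of centred Gaussian vectors:
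\[
\Bigl(\Delta_kW,\ \int_{t_k}^{t_{k+1}}\sigma^n_t\,dW_t\Bigr)_k\Longrightarrow
\Bigl(\Delta_kW,\ \hat\sigma\Delta_kW+(\hat\Sigma-\hat\sigma^2)^{1/2}\Delta_kW'\Bigr)_k .
\]
The terminal log-wealth under $(\alpha,\Sigma^n)$ is a fixed continuous function of the vector on the left and of the averages of $\Sigma^n$. Hence it converges in law to $\tilde Y_T$. Its exponential moments are bounded in $n$, so its expected utility converges to $\E g(\tilde Y_T)$. Thus $J(\alpha,\Sigma^n)$ converges to the claimed upper bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:best}}\label{app:best}

\begin{proof}
Let $(\alpha^n)$ be a maximizing sequence, with wealth processes $X^n$. All positive and negative moments of $X^n_t$ are bounded uniformly in $n$ and $t$. The process $(X^n+X^m)/2$ is the wealth of the admissible control $(X^n\alpha^n+X^m\alpha^m)/(X^n+X^m)$. Therefore
\[
\E\Bigl[U\Bigl(\frac{X^n_T+X^m_T}2\Bigr)-\frac{U(X^n_T)+U(X^m_T)}2\Bigr]\longrightarrow0\qquad(n,m\to\infty).
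\]
The integrand is nonnegative. By strict concavity, it is bounded away from zero when $X^n_T,X^m_T\in[1/k,k]$ and $|X^n_T-X^m_T|\ge1/k$. With the moment bounds, this shows that $X^n_T-X^m_T\to0$ in probability, and then in $L^2$.

Put $D=X^n-X^m$ and $\zeta=X^n\alpha^n-X^m\alpha^m$, so that $dD=\zeta^\top(\mu\,dt+\sigma\,dW)$. It\^o's formula and Young's inequality give
\[
\E D_t^2+\frac c2\,\E\int_t^T|\zeta_s|^2ds\le\E D_T^2+\frac{2|\mu|^2}c\int_t^T\E D_s^2\,ds .
\]
By Gronwall's lemma, $\|D\|+\|\zeta\|\to0$. So $\alpha^n-\alpha^m=(\zeta-D\alpha^m)/X^n$ tends to zero in measure. Being bounded, it also tends to zero in norm. The sequence thus converges in $\cA$, and its limit is a maximizer by \eqref{eq:lip}. Interlacing two maximizing sequences proves uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:total}}\label{app:total}

\begin{proof}
After rescaling wealth we may assume $x=1$. We use, for large $n$,
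\[
U_n(z)=n\bigl(z-n(\varepsilon-z)^+\bigr).
\]
For this utility $u_0=n+\lambda_0T\min F$ and $G=n(e^{R\mu T}-1)$.

Consider first the Lipschitz feedback $\hat a(y)=R(1-\varepsilon e^{-y})^+$, which is portfolio insurance with floor $\varepsilon$. Against any $\Sigma$, its wealth satisfies
\[
d(X_t-\varepsilon)=R(X_t-\varepsilon)(\mu\,dt+\sigma_t\,dW_t).
\]
Thus $X_T>\varepsilon$ and $\E X_T=1+(1-\varepsilon)(e^{R\mu T}-1)$. Proposition \ref{prop:feedback} gives $v_*\ge u_0+(1-\varepsilon)G$ for every $n$.

Next apply Proposition \ref{prop:hidden} to the two variances $\ls^2$ and $\bar\sigma^2$. Then $(\hat\Sigma-\hat\sigma^2)^{1/2}=\delta$, where $\delta=(\bar\sigma-\ls)/2>0$. Writing $\tilde X=e^{\tilde Y_T}$, we obtain
\[
\lu\le ns_n+\lambda_0T\max F,\qquad s_n=\sup_{\alpha\in\cA}\E\bigl[\tilde X-n(\varepsilon-\tilde X)^+\bigr].
\]
It suffices to prove $\limsup s_n\le1$, because then $\lu-u_0=o(n)$.

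Holding cash shows that $s_n\ge1$. Choose $\alpha^n$ within $1/n$ of the supremum, with terminal wealth $\tilde X_n$. Since $\E\tilde X_n\le e^{R\mu T}$, we have $\E(\varepsilon-\tilde X_n)^+\to0$. Hence $\PP(\tilde X_n\le\varepsilon/2)\to0$.

Put $q_n=\int_0^T(\alpha^n_t)^2dt$. Given $W$, the variable $\log\tilde X_n$ is Gaussian with variance $\delta^2q_n$ and with a mean $m_n$ that is bounded in $L^2$. Let $\chi$ be a standard normal variable. For all $\eta,k>0$,
\[
\PP(\tilde X_n\le\varepsilon/2)\ge\PP(q_n\ge\eta,\ m_n\le k)\;\PP\bigl(\delta\sqrt\eta\,\chi\le\log(\varepsilon/2)-k\bigr).
\]
The last factor is positive and independent of $n$. Letting $n\to\infty$ and then $k\to\infty$, we find that $q_n\to0$ in probability. As $q_n$ is bounded, $\|\alpha^n\|\to0$. By \eqref{eq:lip} for linear utility, $\E\tilde X_n\to1$. Finally, $s_n\le\E\tilde X_n+1/n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:short}}\label{app:short}

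\begin{proof}
Put $y_0=\log x$ and $Z=Y-y_0$, and let $T\le1$. All error terms below are uniform over allocations in $[-R,R]$ and variances in $[0,\bar\sigma^2]$. For $t\le T$ and each fixed $k\ge1$,
\begin{equation}\label{eq:mom}
\E Z_t=O(T),\qquad\E|Z_t|^k=O(T^{k/2}).
\end{equation}
Choose a compactly supported $C^3$ function $\tilde g$ that equals $g$ near $y_0$. By \eqref{eq:mom} with $k=8$, the event $g(Y_T)\ne\tilde g(Y_T)$ has probability $O(T^4)$. The Cauchy--Schwarz inequality gives $\E g(Y_T)=\E\tilde g(Y_T)+O(T^2)$.

Let $p=\tilde g'$ and $\kappa=\tilde g'-\tilde g''$. Near $y_0$ we have $p(y)=e^yU'(e^y)$ and $\kappa(y)=w(e^y)$. By It\^o's formula,
\begin{equation}\label{eq:ito}
J(\alpha,\Sigma)=U(x)+\E\int_0^TL(Y_t,\alpha_t,\Sigma_t)\,dt+O(T^2),
\end{equation}
where
\[
L(y,a,\Sigma)=\mu p(y)a-\tfrac12\kappa(y)a^2\Sigma+\lambda_0F(\Sigma).
\]

(i) The function $L(y_0,\cdot,\cdot)$ is continuous and concave-convex, so it has a saddle point on $A\times B$. Let $h$ be its saddle value. Since $L$ is Lipschitz in $y$, replacing $Y_t$ by $y_0$ in \eqref{eq:ito} costs $O(T^{3/2})$. The two constant saddle controls therefore give
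\[
U(x)+hT-CT^{3/2}\le\lu\le\bar u\le U(x)+hT+CT^{3/2}.
\]

(ii) Since $w(x)>0$ and $U$ is nondecreasing, we have $U'(x)>0$, so $\Sigma_*>0$. We first work with the penalty $F(\Sigma)=\Sigma$, and call its payoff $J_0$. Let $p_0,\kappa_0$ be the values of $p,\kappa$ at $y_0$, and $p_1,\kappa_1$ their derivatives there. Then
\[
\lambda_0=\tfrac12\kappa_0a_*^2,\qquad\mu p_0=\kappa_0a_*\Sigma_*,\qquad\kappa_1=xw'(x)\ne0 .
\]
With $h_0=\mu p_0a_*$, these identities and Taylor's formula yield
\begin{equation}\label{eq:taylor}
\begin{split}
L(y_0+z,a,\Sigma)={}&h_0-\tfrac12\kappa_0\Sigma_*(a-a_*)^2-\tfrac12\kappa_0(\Sigma-\Sigma_*)(a^2-a_*^2)\\
&+z\bigl(\mu p_1a-\tfrac12\kappa_1a^2\Sigma\bigr)+\text{remainder}.
\end{split}
\end{equation}
By a remainder we mean a term bounded by $|z|\omega(z)$, uniformly in $(a,\Sigma)$, where $\omega$ is bounded and tends to zero at zero. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, a remainder contributes $o(T^{3/2})$ to \eqref{eq:ito}.

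\emph{Step 1: a feedback allocation.} Since $a_*<R$, there is a Lipschitz function $\hat a:\R\to A$ equal to $\sqrt{2\lambda_0/\kappa}$ near $y_0$. There $L(y,\hat a(y),\Sigma)=\mu p(y)\hat a(y)$, which is $C^1$ and does not depend on $\Sigma$. Hence $L(y_0+z,\hat a(y_0+z),\Sigma)=h_0+h_1z+\text{remainder}$, for a constant $h_1$. By \eqref{eq:mom} and \eqref{eq:ito},
\begin{equation}\label{eq:fb}
J_0(\hat a(Y),\Sigma)=U(x)+h_0T+o(T^{3/2})\qquad\text{uniformly in }\Sigma .
\end{equation}

\emph{Step 2: two scenarios.} Let $\eta=\Sigma_*/2$, and define two controls with values in $B_*$ by
\[
\Sigma^\pm_t=\Sigma_*\pm\eta\zeta_t,\qquad
\zeta_t=\begin{cases}1,&t\le T/2,\\ \operatorname{sgn}(\kappa_1W_{T/2}),&t>T/2.\end{cases}
\]
Fix any $\alpha\in\cA$. Put $D=\|\alpha-a_*\|$, and let $Z^\pm$ correspond to $(\alpha,\Sigma^\pm)$. We insert \eqref{eq:taylor} into \eqref{eq:ito} and average over the two scenarios.

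The third term of \eqref{eq:taylor} cancels, because $\alpha$ is the same process in both scenarios. In the fourth term, replacing $a$ by $a_*$ costs at most $CD\|Z^\pm\|\le CDT$. After this replacement, the part $z(\mu p_1a_*-\frac12\kappa_1a_*^2\Sigma_*)$ contributes $O(T^2)$ by \eqref{eq:mom}. Therefore
\begin{equation}\label{eq:avg}
\begin{split}
\frac{J_0(\alpha,\Sigma^+)+J_0(\alpha,\Sigma^-)}2\le{}&U(x)+h_0T-\tfrac12\kappa_0\Sigma_*D^2+CDT+o(T^{3/2})\\
&-\frac{a_*^2\eta}4\int_0^T\kappa_1\E\bigl[\zeta_t(Z^+_t-Z^-_t)\bigr]dt .
\end{split}
\end{equation}
For $t\le T/2$ the last integrand is $O(T)$. For $t>T/2$, the drifts contribute $O(T)$, and the martingale increments after $T/2$ are orthogonal to $\zeta_t$. With $\delta=\sqrt{\Sigma_*+\eta}-\sqrt{\Sigma_*-\eta}$, the integrand then equals
\[
|\kappa_1|\delta\,\E\Bigl[\operatorname{sgn}(W_{T/2})\int_0^{T/2}\alpha_s\,dW_s\Bigr]+O(T)
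\ \ge\ |\kappa_1|\delta\bigl(a_*\sqrt{T/\pi}-D\bigr)-CT .
\]
Here we used $\E|W_{T/2}|=\sqrt{T/\pi}$ and It\^o's isometry. The terms of \eqref{eq:avg} that involve $D$ now add up to at most $-\frac12\kappa_0\Sigma_*D^2+CDT\le C'T^2$. So, uniformly in $\alpha$,
\begin{equation}\label{eq:two}
\min_\pm J_0(\alpha,\Sigma^\pm)\le U(x)+h_0T-2c_0T^{3/2}+o(T^{3/2}),\qquad
c_0=\frac{a_*^3|\kappa_1|\eta\delta}{16\sqrt\pi}>0 .
\end{equation}

\emph{Step 3: the given penalty.} We have $J\ge J_0+\lambda_0bT$ against every $\Sigma\in\cB$, and $J\le J_0+\lambda_0b'T$ against $\Sigma^\pm$. The claim follows from \eqref{eq:fb}, \eqref{eq:two} and Proposition \ref{prop:feedback}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\begin{proof}
(i) The hypothesis implies $K<\infty$. Let $\mathcal S$ be the set of progressively measurable processes with values in $[\ls,\bar\sigma]$, and put $j(\alpha,\sigma)=J(\alpha,\sigma^2)$. We show that $j$ is convex in $\sigma$, and then construct a saddle point.

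\emph{Step 1: convexity.} Let $p=g'$ and $\kappa(y)=w(e^y)$, so that $g''=p-\kappa$. Since $U'(z)=\int_z^\infty w(s)s^{-2}ds\le K/z$, we have
\[
0\le p\le K,\qquad0\le\kappa\le K,\qquad|p'|\le K .
\]
Fix $\alpha\in\cA$, $\sigma\in\mathcal S$ and a bounded progressively measurable direction $k$. Define
\[
N_t=\int_0^t\alpha_sk_s\,dW_s,\qquad V=\int_0^T\alpha_t^2\sigma_tk_t\,dt,\qquad Q=\int_0^T\alpha_t^2k_t^2\,dt,\qquad m=\|N_T\|_2 .
\]
Then $m^2=\E Q\le R^2\|k\|^2$ and $\|V\|_2\le R\bar\sigma\sqrt T\,m\le\rho m$. Under the volatility $\sigma+sk$, the terminal log-wealth is $Y_T+s(N_T-V)-s^2Q/2$. The second derivative of the expected utility at $s=0$ is therefore
\begin{equation}\label{eq:second}
-\E\bigl[\kappa(Y_T)(N_T-V)^2\bigr]+\E\bigl[p(Y_T)(V^2-2N_TV)\bigr]+\E\bigl[p(Y_T)(N_T^2-Q)\bigr].
\end{equation}
The first term is at least $-K(1+\rho)^2m^2$. The second is at least $-2K\rho m^2$.

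For the third term, write $p(Y_T)=\E p(Y_T)+\int_0^T\xi_t\,dW_t$. Almost surely, for all $t$,
\[
\E\Bigl[\int_t^T\xi_s^2\,ds\,\Big|\,\mathcal F_t\Bigr]=\operatorname{Var}\bigl(p(Y_T)\,\big|\,\mathcal F_t\bigr)\le K^2\,\E\bigl[(Y_T-Y_t)^2\,\big|\,\mathcal F_t\bigr]\le K^2\rho^2 .
\]
Let $H_t=\sup_{s\le t}N_s^2$, a continuous adapted increasing process with $H_0=0$. Fubini's theorem, optional projection and Doob's inequality give
\[
\E\int_0^T\xi_t^2N_t^2\,dt\le\E\int_0^T\Bigl(\int_t^T\xi_s^2\,ds\Bigr)dH_t\le K^2\rho^2\,\E H_T\le4K^2\rho^2m^2 .
\]
Since $N_T^2-Q=2\int_0^TN_t\alpha_tk_t\,dW_t$, the third term equals $2\E\int_0^T\xi_tN_t\alpha_tk_t\,dt$. By the Cauchy--Schwarz inequality it is at least $-4K\rho m^2$.

So \eqref{eq:second} is at least
\[
-K(1+8\rho+\rho^2)m^2\ge-KR^2(1+4\rho)^2\|k\|^2 .
\]
The penalty has second derivative $2\lambda_0\|k\|^2$, and $2\lambda_0\ge KR^2(1+4\rho)^2$. Hence $j(\alpha,\cdot)$ is convex on $\mathcal S$.

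\emph{Step 2: the saddle point.} We use the envelope argument of \citet{danskin}. The function $\Phi(\sigma)=\sup_\alpha j(\alpha,\sigma)$ is convex, and it is continuous by \eqref{eq:lip}. The set $\mathcal S$ is closed, bounded and convex in a Hilbert space, so $\Phi$ has a minimizer $\sigma^*$. Let $\alpha^*$ be the best response to $\sigma^*$ given by Proposition \ref{prop:best}.

Fix $\sigma\in\mathcal S$. For $s\in(0,1)$, let $\alpha^s$ be the best response to $\sigma^s=(1-s)\sigma^*+s\sigma$. Then
\[
\Phi(\sigma^*)\le j(\alpha^s,\sigma^s)\le(1-s)\,j(\alpha^s,\sigma^*)+s\,j(\alpha^s,\sigma).
\]
Since $j(\alpha^s,\sigma^*)\le\Phi(\sigma^*)$, this gives $j(\alpha^s,\sigma)\ge\Phi(\sigma^*)$. Since $j$ is bounded, it also gives $j(\alpha^s,\sigma^*)\to\Phi(\sigma^*)$ as $s\to0$. By Proposition \ref{prop:best}, $\alpha^s\to\alpha^*$. Hence $j(\alpha^*,\sigma)\ge\Phi(\sigma^*)=j(\alpha^*,\sigma^*)$. So $(\alpha^*,\sigma^*)$ is a saddle point, and \eqref{eq:V} follows from \eqref{eq:order}.

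(ii) The open set $O=\{z>0:w(z)>2\lambda_0/R^2\}$ is nonempty. Suppose that $w'$ vanished on $O$. Then $w$ would be constant on each component of $O$, and by continuity that component would be closed in $(0,\infty)$. This would make $w$ constant on $(0,\infty)$. So there is $x\in O$ with $w'(x)\ne0$.

Given $\mu>0$, define $\Sigma_*$ as in Proposition \ref{prop:short}, and let $\bar\sigma^2\ge3\Sigma_*/2$. If $\sigma_0^2\le\Sigma_*/2$, then $B_*\subset B$. On $B$ we have
\[
\sigma_0^2-2\sigma_0\bar\sigma\le F(\Sigma)-\Sigma\le\sigma_0^2 .
\]
Proposition \ref{prop:short}(ii) gives $v_*-\lu\ge c_0T^{3/2}-2\lambda_0\bar\sigma\sigma_0T$ for $T\le T_0$. Take $c=\min\{c_0/2,\ c_0/(4\lambda_0\bar\sigma)\}$, and decrease $T_0$ so that $c^2T_0\le\Sigma_*/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:corr}}\label{app:corr}

\begin{proof}
\emph{Step 1: proof of (i).} For every $\Sigma\in\cB$ we have $|\sigma_te_1|=1$. By L\'evy's theorem,
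\begin{equation}\label{eq:levy}
\log(S^1_t/S^1_0)-\bigl(\theta-\tfrac12\bigr)t=\int_0^te_1^\top\sigma_s\,dW_s
\end{equation}
is a Brownian motion. Take a simple control for the problem defining $M$, and evaluate it on \eqref{eq:levy} in place of $W^1$. This is a sampled rule that trades only the first asset. Against every $\Sigma$, it has the payoff of the original simple control. Density and Proposition \ref{prop:feedback} give $v_*\ge M$.

Now let the market play $\Sigma=I$, and take $\alpha\in\cA$. Let $\hat X$ and $\pi$ be the optional projections of $X$ and $X\alpha^1$ onto the filtration of $W^1$. The other components of $W$ are independent of $W^1$, so projecting \eqref{eq:wealth} gives $d\hat X_t=\pi_t(\theta\,dt+dW^1_t)$. Moreover $|\pi|\le R\hat X$. Thus $\hat X$ is an admissible wealth process for the one-asset problem. By Jensen's inequality, $J(\alpha,I)\le\E U(\hat X_T)\le M$. Together with \eqref{eq:order}, this proves (i) and shows that $\sup_\alpha J(\alpha,I)=M$.

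\emph{Step 2: the lower bounds in (ii).} By \eqref{eq:levy}, the payoff of a constant allocation $ae_1$ does not depend on $\Sigma$. Hence $\lu\ge M_c$.

The inequality $|\sqrt s-1|\le|s-1|$ and the spectral theorem give
\[
|(\Sigma^{1/2}-I)e_1|\le|(\Sigma-I)e_1|\le\varepsilon\sqrt d\qquad(\Sigma\in B).
\]
Take $\alpha=\beta e_1$, with $\beta$ admissible for $M$. Its terminal log-wealths under $\Sigma$ and under $I$ differ by $\int_0^T\beta_te_1^\top(\sigma_t-I)\,dW_t$, whose $L^2$ norm is at most $R\sqrt T\varepsilon\sqrt d$. The drift and variance rates are bounded independently of $d$. So \eqref{eq:lip} gives $\lu\ge M-C\varepsilon\sqrt d$.

\emph{Step 3: allocations independent of the noise.} Let $f:[0,T]\to A$ be deterministic. Put $q=\int_0^T|f_t|^2dt$ and $a=\sqrt{q/T}\in[0,R]$. Then $\int_0^Tf^1_t\,dt\le aT$, and $\int_0^Tf_t^\top dW'_t$ has the law of $aW^1_T$. As $g$ is nondecreasing,
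\begin{equation}\label{eq:det}
\E\,g\Bigl(\log x+\int_0^T\bigl(\theta f^1_t-\tfrac12|f_t|^2\bigr)dt+\int_0^Tf_t^\top dW'_t\Bigr)\le M_c .
\end{equation}
By conditioning on $W$, the same bound holds with any $\alpha\in\cA$ in place of $f$.

\emph{Step 4: a matrix of low rank in $B$.} We use the classical quadratic-phase vectors; see \citet{alltop}. Let $n_0=\max\{\varepsilon^{-2},\sqrt d\}$. By Bertrand's postulate there is an odd prime $\ell\in[n_0,4n_0]$. Consider the $\ell^2\ge d$ unit vectors
\[
z_{b,c}=\ell^{-1/2}\bigl(e^{2\pi i(bj^2+cj)/\ell}\bigr)_{j=0}^{\ell-1}\in\mathbb C^\ell,\qquad b,c\in\{0,\dots,\ell-1\}.
\]
Distinct vectors with the same $b$ are orthogonal. For different values of $b$, the Hermitian product is $\ell^{-1}$ times a quadratic Gauss sum, and has modulus $\ell^{-1/2}\le\varepsilon$.

Select $d$ of these vectors and view them in $\R^{2\ell}$. Their Gram matrix $\Sigma^\circ$ belongs to $B$ and has rank at most $2\ell$. Put $\tau=d^{-1}\operatorname{tr}\bigl((\Sigma^\circ)^{1/2}\bigr)$. The eigenvalues of $\Sigma^\circ$ add up to $d$. So the Cauchy--Schwarz inequality gives $\tau\le1$ and
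\begin{equation}\label{eq:tau}
\tau\le\sqrt{2\ell/d}\le\sqrt8\,\Bigl(\frac1{\varepsilon\sqrt d}+\frac1{d^{1/4}}\Bigr).
\end{equation}

\emph{Step 5: the upper bound in (ii).} The set $B$ is invariant under conjugation by signed permutation matrices $P$. For any symmetric matrix $H$, the average of $PHP^\top$ over all such $P$ is $(\operatorname{tr}H/d)\,I$. Apply Proposition \ref{prop:hidden} to the family $P\Sigma^\circ P^\top$. Then $\hat\Sigma=I$ and $\hat\sigma=\tau I$. For each $\alpha\in\cA$ we get $\inf_\Sigma J(\alpha,\Sigma)\le\E g(\tilde Y_T)$, where
\[
\tilde Y_T=\log x+\int_0^T\bigl(\theta\alpha^1_t-\tfrac12|\alpha_t|^2\bigr)dt+\tau\int_0^T\alpha_t^\top dW_t+\sqrt{1-\tau^2}\int_0^T\alpha_t^\top dW'_t .
\]
Replacing $\tau$ by $0$ changes this variable by at most $2R\sqrt T\,\tau$ in $L^2$. In both versions the drift rate is bounded by $\theta R+R^2/2$ and the variance rate by $R^2$. By \eqref{eq:lip} and \eqref{eq:det}, $\lu\le M_c+C\tau$, with $C$ independent of $d$ and $\varepsilon$. Now \eqref{eq:tau} completes the proof of (ii).

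\emph{Step 6: proof of (iii).} If $M_c=M$, then \eqref{eq:V} follows from (i) and (ii). Conversely, suppose that $\lu=M$, and choose $\alpha^n$ with $\inf_\Sigma J(\alpha^n,\Sigma)\to M$. By Step 1, this is a maximizing sequence for $J(\cdot,I)$.

Proposition \ref{prop:best} in dimension one gives an optimal control $\beta_t(W^1)$ for $M$. So $\alpha^*=\beta(W^1)e_1$ maximizes $J(\cdot,I)$. The same proposition in dimension $d$ gives $\alpha^n\to\alpha^*$. Hence $J(\alpha^*,\Sigma)\ge M$ for every $\Sigma\in\cB$.

Choose $\varphi\in(0,\pi/4)$ with $\sin2\varphi\le\varepsilon$, and let $\Sigma\in B$ be the constant matrix with square root
\[
\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}\oplus I_{d-2}.
\]
Let $\hat W$ be a rotation of $W$ with first component $\hat W^1=W^1\cos\varphi+W^2\sin\varphi$. It generates the same filtration as $W$. The wealth under $(\alpha^*,\Sigma)$ is the wealth of the process $\alpha^*$ in the market with covariance $I$ and Brownian motion $\hat W$. That market has value $M$ and the unique optimizer $\beta(\hat W^1)e_1$. Since $J(\alpha^*,\Sigma)\ge M$, we conclude that
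\[
\beta_t(W^1)=\beta_t(\hat W^1)\quad\text{a.s., for almost every }t.
\]
Fix such a $t$, and let $c_n\ge0$ be the squared norm of the $n$th Wiener chaos component of $\beta_t(W^1)$. The Brownian motions $W^1$ and $\hat W^1$ have correlation $\cos\varphi$, so
\[
\sum_{n\ge0}c_n=\E\bigl[\beta_t(W^1)^2\bigr]=\E\bigl[\beta_t(W^1)\beta_t(\hat W^1)\bigr]=\sum_{n\ge0}c_n\cos^n\varphi .
\]
Thus $c_n=0$ for $n\ge1$, and $\beta$ is deterministic. By \eqref{eq:det}, $M\le M_c$. The reverse inequality holds by definition.
\end{proof}

\end{document}
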